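# CONSTANT OPTIMAL PORTFOLIOS WITHOUT CONSTANT RELATIVE RISK AVERSION IN JUMP-DIFFUSION MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bäuerle and Rieder showed that in a jump-diffusion market with upward jumps and a large risk premium, only CRRA investors keep a constant positive fraction of their wealth in the stock. We examine how far this extends, for fractions in $(0,1)$, to markets with one stock, positive risk premium and volatility, and a Lévy measure $\nu$ with $\int|z|\,\nu(dz)<\infty$. The characterization fails on an open dense set of these markets, when Lévy measures are compared in total variation with weight $|z|$. It also fails for all small volatilities whenever there are finitely many jump sizes and both signs occur. It holds if the jumps have one sign, or if a weighted jump variance is at most $4.6033\ldots$ times the diffusion variance, and this constant is best possible. The $C^2$ utility functions for which such a fraction is optimal in some market are exactly those whose derivative is a negative power of wealth times a trigonometric polynomial in log-wealth. They approximate every $C^2$ utility function on compact intervals.

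AMS 2020 Classification: 91G10, 93E20, 60G51

## 1. INTRODUCTION

An investor with constant relative risk aversion (CRRA) who faces stationary independent returns keeps a constant fraction of her wealth in the stock. In continuous time this goes back to Merton (1969); for general Lévy models see Nutz (2012). Bäuerle and Rieder (2012) used their control improvement algorithm to obtain a converse. Their Theorem 4.3 states that no other utility function has a constant positive optimal fraction, provided that the stock jumps only upwards and $2\int z\,\nu(dz)<\mu-r$. One might expect both hypotheses to be technical. We show that the second can be dropped, but that without the first the conclusion holds only on a nowhere dense set of markets.

Throughout there is one stock, the risk premium and the volatility are positive, $\int|z|\,\nu(dz)<\infty$, and utility functions are $C^2$. Lévy measures are compared in total variation with weight $|z|$. For each market and each fraction in $(0,1)$ we find all utility functions for which this fraction is optimal. They are described by the zeros of an explicit analytic function on a vertical line. The real zero gives the CRRA investor, and non-real zeros give investors whose relative risk aversion oscillates. For a prescribed fraction such a zero requires a coincidence. However, the fraction is itself an unknown. This leaves three real equations in three real unknowns, and their solutions can survive all small perturbations of the market.

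The closest earlier result is the theorem of Bäuerle and Rieder, and we start from their first-order condition. For markets without jumps, the recovery of preferences from optimal strategies was studied by Black (1988), He and Huang (1994), Cox and Leland (2000) and Cox, Hobson and Obłój (2014). For one-period asset demands see Green, Lau and Polemarchakis (1978). Oscillating solutions are known in a different inverse problem, where the market is complete and the value function is given; see Angoshtari, Zariphopoulou and Zhou (2020), and Angoshtari and Zariphopoulou (2026) for a treatment by Fourier analysis. For upward jumps our equation is of the type studied by Choquet and Deny (1960), whereas for two-sided jumps its kernel changes sign. The idea that a rare added event can destroy a structural property of optimal portfolios appears, for stochastic dominance, in Beiglböck, Muhle-Karbe and Temme (2012).

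Section 2 describes the market, and Section 3 contains the classification of utility functions. In Section 4 we construct the counterexamples and then give conditions under which the characterization of CRRA remains true. Two auxiliary results are proved in the Appendix.

## 2. THE MODEL

The interest rate $r\ge 0$ is fixed. A *market* is a triple $(m,\sigma,\nu)$, where $m=\mu-r>0$, $\sigma>0$, and $\nu$ is a measure on $(-1,\infty)\setminus\{0\}$ with $\int|z|\,\nu(dz)<\infty$. On the set $\mathcal M$ of markets we use the metric
$$|m-m'|+|\sigma-\sigma'|+\int|z|\,|\nu-\nu'|(dz).\tag{2.1}$$
The finite measures $|z|\,\nu(dz)$ form a complete space under total variation. Hence $\mathcal M$ is an open subset of a complete metric space, and Baire's theorem applies to it.

Let $W$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure with Lévy measure $\nu$, both with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The stock price follows
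$$dS_t=S_{t-}\Big(\mu\,dt+\sigma\,dW_t+\int z\,\tilde N(dt,dz)\Big).$$
A *strategy* is a predictable process $\varphi$ with values in $[0,1]$, which gives the fraction of wealth held in the stock. From initial capital $x>0$ it produces the positive wealth $xX^\varphi$, where $X_0^\varphi=1$ and
$$dX_t^\varphi=X_{t-}^\varphi\Big((r+\varphi_tm)\,dt+\varphi_t\sigma\,dW_t+\varphi_t\int z\,\tilde N(dt,dz)\Big).$$
Constant fractions are denoted by $u$, and $\pi$ always denotes the number $3.14\ldots$

A *utility function* is a strictly increasing, strictly concave $U\in C^2(0,\infty)$. It is CRRA if $U'(x)=cx^{-p}$ with $c,p>0$. Since $\mathbb E X_T^\varphi<\infty$, expected utilities are well defined in $[-\infty,\infty)$. A fraction $u\in(0,1)$ is *optimal for $U$ at $(x,T)$* if $\mathbb E\,U(xX_T^u)$ is finite and
$$\mathbb E\,U(xX_T^u)\ge\mathbb E\,U(xX_T^\varphi)\quad\text{for every strategy }\varphi.$$
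We call $u\in(0,1)$ *exceptional* if it is optimal, at some $(x,T)$, for a utility function which is not CRRA. A market is *rigid* if it has no exceptional fraction. The endpoints $0$ and $1$ are excluded, so none of our examples is caused by a binding constraint.

For $u\in(0,1)$ and $\operatorname{Re}s\ge0$ put $\ell=\ell(z)=\log(1+uz)$ and
$$f(s,u):=m-\sigma^2us+\int z\big(e^{-s\ell}-1\big)\,\nu(dz).\tag{2.2}$$
Since $\ell\ge\log(1-u)$, the function $f$ is continuous, and it is analytic in $s$ for $\operatorname{Re}s>0$. If $\tilde f$ belongs to a second market $(\tilde m,\tilde\sigma,\tilde\nu)$, then
$$|f-\tilde f|(s,u)\le|m-\tilde m|+|s|\,|\sigma^2-\tilde\sigma^2|+\big(1+(1-u)^{-\operatorname{Re}s}\big)\int|z|\,|\nu-\tilde\nu|(dz).\tag{2.3}$$

Note that $z$ and $\ell$ have the same sign. Therefore $f(\cdot,u)$ is strictly decreasing on $[0,\infty)$, with $f(0,u)=m$ and $f(s,u)\le m-\sigma^2us$. It has exactly one real zero $p(u)$, and
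$$0<p(u)\le\frac{m}{\sigma^2u}.\tag{2.4}$$
Define
$$\Theta(u):=\{\theta>0:\ f(p(u)+i\theta,u)=0\}.$$
This set is finite, because the zeros of $f(\cdot,u)$ in $\operatorname{Re}s>0$ are isolated and the integral in (2.2) is bounded on vertical lines. Taking real and imaginary parts, we see that $f(p+i\theta,u)=f(p,u)$ holds if and only if
$$\int ze^{-p\ell}(1-\cos\theta\ell)\,\nu(dz)=0,\tag{2.5}$$
$$\sigma^2u\theta+\int ze^{-p\ell}\sin(\theta\ell)\,\nu(dz)=0.\tag{2.6}$$

## 3. OPTIMALITY OF CONSTANT FRACTIONS

The following classification requires no growth or Inada condition on $U$.

**Theorem 3.1.** *Fix a market, a fraction $u\in(0,1)$ and a utility function $U$, and let $p=p(u)$. The following statements are equivalent.*

(i) *The fraction $u$ is optimal for $U$ at some $(x,T)\in(0,\infty)^2$.*

(ii) *For all $x>0$,*
$$mU'(x)+\sigma^2uxU''(x)+\int z\big(U'(x+uxz)-U'(x)\big)\,\nu(dz)=0.\tag{3.1}$$

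(iii) *There are real numbers $a_0,a_\theta,b_\theta$ such that*
$$U'(x)=x^{-p}\Big(a_0+\sum_{\theta\in\Theta(u)}\big(a_\theta\cos(\theta\log x)+b_\theta\sin(\theta\log x)\big)\Big),\qquad x>0.$$

(iv) *The fraction $u$ is optimal for $U$ at every $(x,T)\in(0,\infty)^2$, and $xX^u_T$ is the only optimal terminal wealth.*

*Proof.* Clearly (iv) implies (i). Equation (3.1) is equation (4.3) of Bäuerle and Rieder (2012) at the terminal time. Proposition 5.2 in the Appendix derives it from (i).

Assume (ii) and put $P(y):=e^{py}U'(e^y)>0$. We multiply (3.1) at $x=e^y$ by $e^{py}$ and subtract $f(p,u)P(y)=0$. This gives
$$\sigma^2uP'(y)+\int ze^{-p\ell}\big(P(y+\ell)-P(y)\big)\,\nu(dz)=0.\tag{3.2}$$
The main point is that $P$ must be bounded. Consider
$$C(y):=\sigma^2uP(y)+\int ze^{-p\ell}\int_0^{\ell}P(y+t)\,dt\;\nu(dz).$$
Since $U'$ decreases, $P(y+t)\le e^{pt}P(y)$ for $t\ge0$. Together with $\ell\ge\log(1-u)$, this bounds the $\nu$-integrand and its $y$-derivative by a constant times $|z|$, locally uniformly in $y$. Thus $C$ is finite and may be differentiated under the integral. By (3.2) it is constant. The $\nu$-integrand is nonnegative because $z$ and $\ell$ have the same sign. Hence $0<P\le C/(\sigma^2u)$.

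In particular $P$ is a tempered distribution. The image of $ze^{-p\ell}\nu(dz)$ under $\ell$ is a finite signed measure with moments of all orders. We may therefore take Fourier transforms in (3.2), and we obtain
$$f(p-i\theta,u)\,\hat P(\theta)=0,$$
where the multiplier is smooth. So $\hat P$ is supported in the finite set $\{0\}\cup\Theta(u)\cup(-\Theta(u))$. It follows that $P$ is a combination of the corresponding functions $e^{i\theta y}$ with polynomial coefficients. As $P$ is bounded, the coefficients are constant. This is (iii).

Now assume (iii). Then $U'(x)=\sum_jc_jx^{-s_j}$, with finitely many complex $c_j$ and $s_j$ such that $\operatorname{Re}s_j=p$ and $f(s_j,u)=0$. Write $X=X^u$. For $\operatorname{Re}s\ge-1$ we have $\int_{|\ell|>1}|e^{-s\ell}|\,\nu(dz)<\infty$. The Lévy–Khintchine formula therefore extends to these $s$ (Sato (1999), Theorem 25.17), that is, $\mathbb EX_t^{-s}=e^{t\psi(s)}$ with
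$$\psi(s)=-s(r+um)+\tfrac12s(s+1)\sigma^2u^2+\int\big(e^{-s\ell}-1+suz\big)\,\nu(dz).$$
Since $|U(y)|\le\text{const}\cdot(1+y+y^{-p})$, the variable $U(xX_T)$ is integrable. Put
$$Z_t:=\mathbb E[U'(xX_T)\mid\mathcal F_t]=\sum_jc_j(xX_t)^{-s_j}e^{(T-t)\psi(s_j)}>0.$$
For any strategy $\varphi$, Itô's formula shows that
$$X_t^{-s}X_t^\varphi-\int_0^tX_\tau^{-s}X_\tau^\varphi\big(\psi(s)+r+\varphi_\tau f(s,u)\big)\,d\tau$$
is a local martingale when $\operatorname{Re}s\ge0$. Because $f(s_j,u)=0$, the process $e^{-rt}Z_tX_t^\varphi$ is a positive local martingale. Hence
$$\mathbb E[Z_TX_T^\varphi]\le e^{rT}Z_0.$$
For $\varphi\equiv u$ equality holds, since $\psi(s-1)=\psi(s)+r+uf(s,u)$. Concavity now yields
$$\mathbb E\,U(xX_T^\varphi)\le\mathbb E\,U(xX_T)+x\,\mathbb E\big[Z_T(X_T^\varphi-X_T)\big]\le\mathbb E\,U(xX_T).$$
The first inequality is strict unless $X_T^\varphi=X_T$ a.s. This proves (iv). $\square$

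By the theorem, we need no longer mention $(x,T)$.

**Corollary 3.2.** *A fraction $u\in(0,1)$ is exceptional if and only if there are $p,\theta>0$ with*
$$f(p,u)=f(p+i\theta,u)=0.\tag{3.3}$$
*In this case $u$ is optimal for each of the utility functions given by*
$$U'(x)=x^{-p}\big(1+\varepsilon\cos(\theta\log x)\big),\qquad 0<\varepsilon<\frac{p}{\sqrt{p^2+\theta^2}}.\tag{3.4}$$

*Proof.* If $\Theta(u)$ is empty, then (iii) says that $U$ is CRRA. Conversely, the function in (3.4) is positive, and
$$-\frac{xU''(x)}{U'(x)}=p+\frac{\varepsilon\theta\sin(\theta\log x)}{1+\varepsilon\cos(\theta\log x)}.$$
The extreme values of the right-hand side are $p\pm\varepsilon\theta/\sqrt{1-\varepsilon^2}$, and they are positive and distinct. So $U$ is a utility function which is not CRRA. Under (3.3) it satisfies (iii). $\square$

The utility functions (3.4) are real-analytic and satisfy the Inada conditions. As $\varepsilon$ approaches its upper bound, the range of their relative risk aversion increases to $(0,2p)$.

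**Remark 3.3.** The restriction $u<1$ was needed only to bound $\ell$ from below. If $\nu$ is concentrated on $(0,\infty)$, one may admit all locally bounded predictable $\varphi\ge0$. Theorem 3.1 and Corollary 3.2 then hold for every $u>0$, with the same proofs and with $1-u$ replaced by $1$ in the estimates.

## 4. APPLICATIONS

We use the criterion (3.3) to study three questions:

- How large is the set of markets which are not rigid?
- Which utility functions have a constant optimal fraction in some market?
- Under which conditions does a constant optimal fraction still imply CRRA?

Two jump sizes already suffice for a counterexample.

**Example 4.1.** Let $\sigma,p>0$, $u\in(0,1)$, $0<\delta<-\log(1-u)$ and $\xi\in(\pi,2\pi)$. Put
$$\theta=\frac\xi\delta,\qquad w=\frac{\sigma^2u\theta}{2|\sin\xi|},\qquad z_\pm=\frac{e^{\pm\delta}-1}{u},\qquad m=\sigma^2up+2w\sinh(p\delta).$$
Let $\nu$ have mass $we^{\pm p\delta}/|z_\pm|$ at $z_\pm$. Then $\ell(z_\pm)=\pm\delta$, and the measure $ze^{-p\ell}\nu(dz)$ has mass $\pm w$ at $z_\pm$. Substitution gives $f(p,u)=0$, (2.5) and (2.6). Hence $u$ is exceptional.

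For instance, take $u=\frac12$, $p=2$, $\delta=\log1.1$, $\xi=\frac{3\pi}2$ and $\sigma^2=8\delta/(15\pi)$, so that $w=\frac15$. The stock rises by $1/5$ at rate $1.21$ and falls by $2/11$ at rate $10/11$. Further, $\sigma\approx0.127$ and $m\approx0.093$. The investor (3.4) with $\varepsilon=0.04$ has a relative risk aversion which ranges from about $0.02$ to about $3.98$. She nevertheless holds exactly half of her wealth in the stock, at every wealth level and for every horizon.

The parameters of this example were tuned. Our main result shows that in a generic market no tuning is needed.

**Theorem 4.2.** *Let $\mathcal M$ carry the metric (2.1).*

a) *For every market $(m,\sigma,\nu)$ and every $\varepsilon\in(0,1)$ there is a measure $\rho$ with three atoms and $\int(1+|z|)\,\rho(dz)<\varepsilon$ such that every market in a neighbourhood of $(m,\sigma,\nu+\rho)$ has an exceptional fraction in $(1-\varepsilon,1)$.*

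b) *The rigid markets are nowhere dense in $\mathcal M$. The markets with infinitely many exceptional fractions contain a dense $G_\delta$-set.*

*Proof.* a) Choose a small $\eta\in(0,m/4)$ and a large even integer $n\ge2$ such that
$$\lambda:=\frac{m-2\eta\sinh1}{e^n-1}>0\qquad\text{satisfies}\qquad3(\eta e+\eta/e+\lambda)<\varepsilon.$$
Put $B:=\lambda e^n$. Then $B>m-2\eta\sinh1>\eta$. For $L>1$ let $\rho_L$ have atoms at
$$z_1=e^L-1,\qquad z_2=e^{-L}-1,\qquad z_3=e^{-L^2}-1,$$
with masses $\eta e/|z_1|$, $\eta/(e|z_2|)$ and $\lambda/|z_3|$. Since $|z_j|\ge\frac12$, we have $\int(1+|z|)\,\rho_L(dz)<\varepsilon$. Let $f_L$ be the function (2.2) of the market $(m,\sigma,\nu+\rho_L)$.

We evaluate $f_L$ at $s=\zeta/L$ and $u=1-e^{-kL}$, and let $L\to\infty$. All limits below are uniform for $k\in[\frac32,n+1]$ and for $\zeta$ in compact subsets of $\{\operatorname{Re}\zeta>0\}$. From $1+uz=e^{-kL}+u(1+z)$ we get
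$$\ell(z_1)/L\to1,\qquad\ell(z_2)/L\to-1,\qquad\ell(z_3)/L\to-k.$$
The term $\sigma^2us$ tends to zero. So does the integral with respect to $\nu$, by dominated convergence: for fixed $z$ we have $|\ell(z)|\le|\log(1+z)|$, and $\ell\ge-kL$ gives $|e^{-s\ell}|\le e^{k\operatorname{Re}\zeta}$. Consequently $f_L(\zeta/L,1-e^{-kL})$ converges to
$$\begin{aligned}F(\zeta,k)&=m+\eta e(e^{-\zeta}-1)-\frac\eta e(e^\zeta-1)-\lambda(e^{k\zeta}-1)\\&=B(1-e^{k\zeta-n})-2\eta\sinh(\zeta-1).\end{aligned}$$

As $n$ is even, $F(1,n)=F(1+i\pi,n)=0$. Thus the map
$$H(q,\omega,k):=\big(F(q,k),\ \operatorname{Re}F(q+i\omega,k),\ \operatorname{Im}F(q+i\omega,k)\big)$$
vanishes at $(1,\pi,n)$. Its Jacobian determinant at this point is
$$\det\begin{pmatrix}-nB-2\eta&0&-B\\-nB+2\eta&0&-B\\0&-nB+2\eta&-\pi B\end{pmatrix}=4\eta B(nB-2\eta)>0.$$
Take a closed ball $K$ around $(1,\pi,n)$ and a tolerance $\delta$ as in Proposition 5.1, with $K$ so small that $q>0$, $\omega>0$ and $k\in[\frac32,n+1]$ on $K$.

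Fix $L$ so large that $e^{-L}<\varepsilon$ and that replacing $F(\zeta,k)$ by $f_L(\zeta/L,1-e^{-kL})$ changes $H$ by at most $\delta/2$ on $K$. By (2.3), the change is at most $\delta$ if we use instead the function $f$ of any market sufficiently close to $(m,\sigma,\nu+\rho_L)$. For each such market the modified map has a zero $(q,\omega,k)\in K$. Then (3.3) holds with
$$p=q/L,\qquad\theta=\omega/L,\qquad u=1-e^{-kL}\in(1-\varepsilon,1).$$

b) For $j\ge2$ let $O_j$ be the interior of the set of markets with an exceptional fraction in $(1-1/j,1)$. By a), $O_j$ is dense, and it contains no rigid market. The intersection of the $O_j$ is dense by Baire's theorem, and each of its elements has infinitely many exceptional fractions. $\square$

**Remark 4.3.** The starting point in a) may be a Black–Scholes market, or any other market satisfying the hypotheses of Bäuerle and Rieder. For small $\varepsilon$ the perturbed market then still satisfies $2\int|z|\,(\nu+\rho)(dz)<\mu-r$. So their restriction to upward jumps cannot be relaxed to allow downward jumps of small intensity.

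The construction uses rare jumps of extreme size, and the resulting investors have $u$ close to $1$ and $p$ close to $0$. Extreme jumps cannot be avoided in a density statement, as Theorem 4.6 b) below shows. The next result gives open sets of counterexamples with arbitrary jump sizes and with fractions anywhere in $(0,1)$.

**Theorem 4.4.** *Let $m>0$, and let $\nu$ have finite support containing points of both signs. For every nonempty open interval $I\subset(0,1)$ there is a $\sigma_0>0$ with the following property: if $0<\sigma<\sigma_0$, then every market in a neighbourhood of $(m,\sigma,\nu)$ has an exceptional fraction in $I$.*

*Proof.* Let $\nu$ have masses $\lambda_j>0$ at $z_1>\dots>z_n$, so that $z_1>0>z_n$. For each nonzero $(k_j)\in\mathbb Z^n$ the rational function $u\mapsto\prod_j(1+uz_j)^{k_j}$ is not constant, so it equals $1$ at only finitely many points. We can therefore choose $u_0\in I$ such that the numbers $\ell_j=\log(1+u_0z_j)$ are linearly independent over $\mathbb Q$.

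Let $f_0$ be the function (2.2) with $\sigma=0$. Since $z_n<0$, the function $f_0(\cdot,u_0)$ decreases from $m$ to $-\infty$ and has a zero $p_0>0$. Put
$$w_j=\lambda_jz_je^{-p_0\ell_j},\qquad c_j=w_j\ell_j>0,\qquad\gamma_j=\frac{z_j}{(1+u_0z_j)\ell_j}=\frac1{u_0}\int_0^1e^{-t\ell_j}\,dt.$$
Then $\gamma_1<\dots<\gamma_n$. Choose $a,b\in(0,\pi/2)$ with $w_1(1-\cos a)=|w_n|(1-\cos b)$, and let $\alpha=(-a,0,\dots,0,b)\in\mathbb R^n$. This choice gives
$$\sum_jw_j(e^{-i\alpha_j}-1)=i\eta,\qquad\eta:=w_1\sin a+|w_n|\sin b>0.$$

By Kronecker's theorem, every orbit of the linear flow with direction $(\ell_1,\dots,\ell_n)$ is dense in the torus $(\mathbb R/2\pi\mathbb Z)^n$. By compactness, the times at which an orbit visits a given neighbourhood of $\alpha$ have bounded gaps. Hence we can pick $\theta_\sigma$ with $0\le\theta_\sigma-\eta/(\sigma^2u_0)\le1/\sigma$ such that, as $\sigma\downarrow0$,
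$$\theta_\sigma\ell_j\to\alpha_j\pmod{2\pi}\quad\text{for all }j,\qquad\sigma^2u_0\theta_\sigma\to\eta.$$

For $(q,x,y)$ near $(p_0,0,0)$ put $\theta=\theta_\sigma+x$, $u=u_0+y/\theta_\sigma$ and
$$H_\sigma(q,x,y):=\big(f(q,u),\ f(q+i\theta,u)-f(q,u)\big)\in\mathbb R\times\mathbb C.$$
We have $\theta\log(1+uz_j)=\theta_\sigma\ell_j+(x+\gamma_jy)\ell_j+O(1/\theta_\sigma)$. So $H_\sigma$ converges locally uniformly to
$$H(q,x,y)=\Big(f_0(q,u_0),\ -i\eta+\sum_j\lambda_jz_je^{-q\ell_j}\big(e^{-i\alpha_j-i(x+\gamma_jy)\ell_j}-1\big)\Big),$$
which vanishes at $(p_0,0,0)$.

The first component depends only on $q$ and has derivative $-\sum_jc_j\ne0$ at $p_0$. The partial derivatives of the second component in $x$ and $y$ are $-iA_1$ and $-iA_2$, where
$$A_1=\sum_jc_je^{-i\alpha_j},\qquad A_2=\sum_jc_j\gamma_je^{-i\alpha_j}.$$
These numbers are linearly independent over $\mathbb R$, because
$$\operatorname{Im}(\overline{A_1}A_2)=\sum_{j<k}c_jc_k(\gamma_k-\gamma_j)\sin(\alpha_j-\alpha_k)<0.$$
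Indeed, $\alpha_j-\alpha_k\in(-\pi,0]$ for $j<k$, and $\alpha_1-\alpha_n\ne0$.

Proposition 5.1 now provides a zero of $H_\sigma$ in a fixed small ball, for all small $\sigma$. By (2.3) the same is true for all markets sufficiently close to $(m,\sigma,\nu)$. For small $\sigma$ we have $q>0$, $\theta>0$ and $u\in I$ throughout this ball. The zero therefore solves (3.3). $\square$

In both proofs only the values of $f$ on a compact set matter once $L$ or $\sigma$ has been fixed. Each atom may thus be replaced by a sufficiently narrow smooth density with the same mass.

We turn to the second question. By a *trigonometric polynomial* we mean a finite real combination of the functions $1$, $\cos\theta y$ and $\sin\theta y$, with arbitrary frequencies $\theta>0$. Let $\mathcal U$ be the set of utility functions with $U'(x)=x^{-p}P(\log x)$ for some $p>0$ and some trigonometric polynomial $P$.

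**Theorem 4.5.**

a) *A utility function $U$ has a constant optimal fraction in $(0,1)$ in some market if and only if $U\in\mathcal U$. In this case the fraction $u\in(0,1)$, the volatility $\sigma>0$ and a number $\delta\in(0,1)$ can be prescribed, and $\nu$ can be chosen with finite support in $(-\delta,\infty)$.*

b) *On every compact subinterval of $(0,\infty)$, every utility function is a $C^2$-limit of elements of $\mathcal U$.*

*Proof.* a) Necessity follows from Theorem 3.1. Conversely, let $U\in\mathcal U$ have exponent $p$ and distinct frequencies $\theta_1,\dots,\theta_n$. If $n=0$ we take $\nu=0$. Otherwise consider the convex cone in $\mathbb C^n=\mathbb R^{2n}$ generated by the vectors
$$\big(ze^{-p\ell(z)}(e^{-i\theta_j\ell(z)}-1)\big)_{j=1,\dots,n},\qquad z\in(-\delta,\infty)\setminus\{0\}.$$
We claim that this cone is the whole space. If not, it lies in a closed half-space through the origin. Then there is a nonzero $(a_j)\in\mathbb C^n$ such that
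$$Q(t):=\operatorname{Re}\sum_ja_j(e^{-i\theta_jt}-1)$$
is nonnegative for $t>0$ and nonpositive for $\log(1-u\delta)<t<0$. Choose $t_k\to\infty$ with $e^{i\theta_jt_k}\to1$ for all $j$. Then $Q(t)=\lim_kQ(t+t_k)\ge0$ for every real $t$. So $Q$ vanishes on an interval, and hence everywhere. This contradicts the linear independence of the functions $1$ and $e^{\pm i\theta_jt}$.

In particular the cone contains $(i\sigma^2u\theta_j)_j$. This gives a measure $\nu$ with finite support in $(-\delta,\infty)$ and $f(p+i\theta_j,u)=f(p,u)$ for all $j$. Now set
$$m:=\sigma^2up+\int z(1-e^{-p\ell})\,\nu(dz)>0.$$
Then $f(p,u)=0$, and $u$ is optimal for $U$ by Theorem 3.1.

b) Fix $p,R>0$ and put $g(y)=U'(e^y)$. Since $g(R)>0$, we can extend $-e^{py}g'(y)$ from $[-R,R]$ to a continuous function $Q\ge0$ with compact support and $\int_R^\infty e^{-pt}Q(t)\,dt=g(R)$. Then
$$g(y)=\int_y^\infty e^{-pt}Q(t)\,dt,\qquad|y|\le R.$$
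For large $L$, extend $Q$ periodically from $[-L,L]$ and add $1/L$. By the Weierstrass theorem there is a trigonometric polynomial $Q_L$ within $1/(2L)$ of this function. The $Q_L$ are positive and uniformly bounded, and they converge to $Q$ locally uniformly. Put
$$g_L(y):=\int_y^\infty e^{-pt}Q_L(t)\,dt.$$
Then $g_L>0$, $g_L'<0$, and $e^{py}g_L(y)$ is a trigonometric polynomial. By dominated convergence, $g_L\to g$ in $C^1[-R,R]$. The functions defined by $U_L'(x)=g_L(\log x)$ and $U_L(1)=U(1)$ belong to $\mathcal U$ and converge to $U$ in $C^2[e^{-R},e^R]$. $\square$

For example, an investor may be arbitrarily close to exponential utility on any given compact wealth range and still hold a constant fraction, in a market where no jump lowers the price by more than one percent.

For the third question, define
$$V:=\int_{z>0}z^2\,\nu(dz)+\int_{z<0}\frac{z\log(1+z)}{(1+z)^{m/\sigma^2}}\,\nu(dz),\qquad\kappa:=\min_{\pi<\xi<2\pi}\frac{\xi}{|\sin\xi|}=4.6033\ldots$$
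For fixed $m$ and $\sigma$, the quantity $V$ is asymptotically equivalent to the jump variance $\int z^2\nu(dz)$ as the jumps become uniformly small.

**Theorem 4.6.**

a) *A market is rigid if $\nu$ is concentrated on $(0,\infty)$ or on $(-1,0)$.*

b) *A market is rigid if $V\le\kappa\sigma^2$.*

c) *The constant $\kappa$ is best possible. For all $m,\sigma>0$, $u\in(0,1)$ and $\kappa'>\kappa$ there is a measure $\nu$ with two atoms, both arbitrarily close to $0$, such that $V<\kappa'\sigma^2$ and $u$ is exceptional.*

*Proof.* For a) and b), suppose that $\theta\in\Theta(u)$ for some $u$, and let $p=p(u)$.

a) The integrand in (2.5) has constant sign, so $\cos\theta\ell=1$ holds $\nu$-a.e. Then (2.6) reduces to $\sigma^2u\theta=0$, which is impossible.

b) We have $-\sin t\le t/\kappa$ for all $t\ge0$; for $t\ge2\pi$ this follows from $\kappa<2\pi$. Hence (2.6) implies
$$\kappa\sigma^2\le\frac1u\int z\ell e^{-p\ell}\,\nu(dz).$$
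In particular $\nu\neq0$. For $z>0$ we have $\ell e^{-p\ell}<uz$. For $z<0$, strict concavity of the logarithm gives $u\log(1+z)<\ell<0$, and then (2.4) gives $e^{-p\ell}\le(1+z)^{-m/\sigma^2}$. So the right-hand side is strictly smaller than $V$, a contradiction.

c) In Example 4.1 let $\xi$ be the minimizer in the definition of $\kappa$, so that $w=\kappa\sigma^2u/(2\delta)$. Choose $p>0$ as the solution of
$$m=\sigma^2u\big(p+\kappa\sinh(p\delta)/\delta\big).$$
As $\delta\downarrow0$, the number $p$ stays bounded and $z_\pm\sim\pm\delta/u$. Therefore
$$z_\pm^2\,\nu(\{z_\pm\})=we^{\pm p\delta}|z_\pm|\to\kappa\sigma^2/2,$$
and $V\to\kappa\sigma^2$. $\square$

**Remark 4.7.** By Remark 3.3, the proof of a) covers all $u>0$ when the jumps are upward. Thus Theorem 4.3 of Bäuerle and Rieder (2012) holds without the assumption $2\int z\,\nu(dz)<\mu-r$. Moreover, part a) and Theorem 4.4 give a dichotomy. If $m>0$ and $\nu$ has finite support, then $(m,\sigma,\nu)$ is rigid for every $\sigma>0$ if and only if all jumps have the same sign.

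Finally, the characterization can be restored for every $\nu$ by letting the risk premium vary.

**Theorem 4.8.** *Fix $\sigma$ and $\nu$ as in Section 2. If a utility function $U$ has a constant optimal fraction in $(0,1)$ for uncountably many values of $m>0$, then $U$ is CRRA.*

*Proof.* By Theorem 3.1, $U'(x)=x^{-p}P(\log x)$ with a trigonometric polynomial $P$. The pair $(p,P)$ is determined by $U$, because a nonzero trigonometric polynomial is bounded and does not tend to zero. Suppose that $P$ contains a frequency $\theta>0$.

Each of the optimal fractions $u$ satisfies (3.3) in its market. Since $f(p,u)=0$ determines $m$ from $u$, there are uncountably many such fractions. The function
$$u\mapsto f(p+i\theta,u)-f(p,u)$$
does not involve $m$. It extends analytically to the strip $0<\operatorname{Re}u<1$, where $\operatorname{Re}(1+uz)\ge1-\operatorname{Re}u$. So it vanishes identically, and (2.5) and (2.6) hold for all $u\in(0,1)$.

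Divide (2.5) by $u^2$ and let $u\downarrow0$. The integral over $z<0$ stays bounded, so Fatou's lemma gives $\int_{z>0}z^3\,\nu(dz)<\infty$. Hence $\int z^2\,\nu(dz)<\infty$. Now divide (2.6) by $u\theta$ and let $u\downarrow0$. Dominated convergence yields $\sigma^2+\int z^2\,\nu(dz)=0$, a contradiction. $\square$

## 5. APPENDIX

The first result is a standard consequence of Brouwer's fixed point theorem.

**Proposition 5.1.** *Let $H$ be a $C^1$-map from a neighbourhood of $x_0\in\mathbb R^d$ to $\mathbb R^d$, with $H(x_0)=0$ and invertible derivative $A$ at $x_0$. For every sufficiently small closed ball $K$ around $x_0$ there is a $\delta>0$ such that each continuous $\tilde H:K\to\mathbb R^d$ with $\sup_K|\tilde H-H|\le\delta$ has a zero.*

*Proof.* If the radius $\varrho$ of $K$ is small, then $|x-x_0-A^{-1}H(x)|\le\varrho/2$ on $K$. For $\delta=\varrho/(2\|A^{-1}\|)$ the map $x\mapsto x-A^{-1}\tilde H(x)$ sends $K$ into itself. It has a fixed point, which is a zero of $\tilde H$. $\square$

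The second result needs a localization argument, because $U$ may decrease very fast as wealth tends to zero.

**Proposition 5.2.** *If $u\in(0,1)$ is optimal for a utility function $U$ at some $(x_0,T)$, then (3.1) holds for all $x>0$.*

*Proof.* Write $X=X^u$ and $J(t,x)=\mathbb E\,U(xX_t)$. We first show that for every $c>0$,
$$\varepsilon_c(h):=\sup_{t\le h,\ x\ge c}\frac{|J(t,x)-U(x)|}{x}\longrightarrow0\qquad\text{as }h\downarrow0.\tag{5.1}$$
The process $\log X$ is the sum of $\sigma uW$ and an independent Lévy process. Hence
$$\beta:=\inf_{T/2\le t\le T}\mathbb P(x_0X_t\le c)>0.$$
For nonincreasing $\chi\ge0$ and $t\le T/2$, independence of the increments gives $\beta\,\mathbb E\chi(cX_t)\le\mathbb E\chi(x_0X_T)$. Take $\chi=U^-1_{\{U^->M\}}$ and let $M\to\infty$. Since $U(x_0X_T)$ is integrable, the variables $U^-(cX_t)$, $t\le T/2$, are uniformly integrable.

By monotonicity and concavity, for $x\ge c$ and $y>0$,
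$$|U(xy)-U(x)|\le U'(c)\,x\,|y-1|+\big(U(c)-U(cy)\big)^+.$$
Insert $y=X_t$. As $t\downarrow0$ we have $X_t\to1$ a.s. and in $L^1$, so (5.1) follows from uniform integrability.

For $v\in(0,1)$ the generator of the wealth process is
$$\mathcal A^vU(x)=(r+vm)xU'(x)+\tfrac12\sigma^2v^2x^2U''(x)+\int\big(U(x+vxz)-U(x)-vxzU'(x)\big)\,\nu(dz).$$
The integrand and its $v$-derivative are bounded by a constant times $|z|$, locally uniformly in $(v,x)$. So $\mathcal A^vU(x)$ is continuous in $x$ and differentiable in $v$. Its derivative at $v=u$ is $x$ times the left-hand side of (3.1). It therefore suffices to show that $\mathcal A^vU\le\mathcal A^uU$ for all $v\in(0,1)$.

Suppose that this fails for some $v$ at a point $x_1$. Then there are $k>1$ and real numbers $a>b$ with
$$\mathcal A^vU\ge a>b\ge\mathcal A^uU\quad\text{on }[x_1/k^2,\,x_1k^2].$$
Let $I=[x_1/k,x_1k]$. For $w\in\{u,v\}$ and $0<h\le T/2$, let $\tau_w$ be the minimum of $h$ and the first exit time of $X^w$ from $(1/k,k)$. Dynkin's formula gives, for $x\in I$,
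$$\mathbb E\,U(xX^w_{\tau_w})=U(x)+\mathbb E\int_0^{\tau_w}\mathcal A^wU(xX_t^w)\,dt.\tag{5.2}$$
The formula applies because, up to time $\tau_w$, the Brownian integrand is bounded and the jump integrand is bounded by a constant times $|z|$.

We apply the same formula to a nonnegative $C^2$-function which vanishes at $1$ and equals $1+y$ for $y\notin(1/k,k)$. This gives
$$\mathbb E\big[(1+X^w_{\tau_w})1_{\{\tau_w<h\}}\big]=O(h),\qquad\text{and hence}\qquad\mathbb E\tau_w=h+O(h^2).\tag{5.3}$$

Put $G_w(x):=\mathbb E\,J(h-\tau_w,xX^w_{\tau_w})$. This is the expected utility at time $h$ when the fraction $w$ is used until $\tau_w$ and the fraction $u$ afterwards. In particular $G_u=J(h,\cdot)$. For $x\in I$ we have
$$xX^w_{\tau_w}\ge c:=x_1(1-\max\{u,v\})/k^2.$$
Since $J(0,\cdot)=U$, it follows from (5.1) and (5.3) that
$$\big|G_w(x)-\mathbb E\,U(xX^w_{\tau_w})\big|\le\varepsilon_c(h)\,x\,\mathbb E\big[X^w_{\tau_w}1_{\{\tau_w<h\}}\big]=o(h).$$
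Together with (5.2) and (5.3) this yields
$$G_v(x)-J(h,x)\ge(a-b)h-o(h)$$
uniformly in $x\in I$. Fix $h$ so small that the right-hand side is positive.

Now use the fraction $u$ until time $T-h$. If the wealth then lies in $I$, continue with the strategy which defines $G_v$, and otherwise keep $u$. The event $\{x_0X_{T-h}\in I\}$ has positive probability because $\sigma u>0$. The new strategy therefore has strictly larger expected utility than the constant fraction $u$, a contradiction. $\square$
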